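# Logarithmic Sobolev Inequalities for Euler Schemes with Bernoulli Increments

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the Euler scheme for a Langevin diffusion on $\mathbb R^d$, with random signs in place of the Gaussian increments. The potential is uniformly convex, has bounded derivatives of all orders $\ge2$, and satisfies a bracket condition. This condition is generic, and in dimension one it only excludes quadratic potentials. For every small enough step, we prove a Logarithmic Sobolev inequality with the usual gradient for the invariant measure of the scheme. The inequality also holds uniformly in time when the initial law is, for instance, Gaussian. Its constant tends to the Bakry–Émery constant as the step tends to zero. In dimension one, the diffusion coefficient may vary on a compact set. The threshold on the step is not explicit.

## 1 Logarithmic Sobolev Inequalities And Bernoulli Increments

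A Logarithmic Sobolev inequality for the output of a simulation gives non asymptotic confidence intervals for every Lipschitz function of any number of independent runs. It is therefore useful to know which discretization schemes inherit such an inequality from the underlying diffusion, and with which constant.

**Definition 1.** *A probability measure $\mu$ on $\mathbb R^d$ satisfies a Logarithmic Sobolev inequality with constant $C$ if*
$$\operatorname{Ent}_\mu(f^2):=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2)\le C\,\mu(|\nabla f|^2)\tag{1}$$
*for all bounded $\mathcal C^1$ functions $f$ with bounded gradient.*

Consider the equation
$$dX_t=\sqrt2\,dB_t-\nabla U(X_t)\,dt,\qquad \operatorname{Hess}U\ge\rho I,\quad\rho>0.\tag{2}$$
If the law of $X_0$ satisfies (1) with constant $2/\rho_0$, the Bakry–Émery theory [3] shows that the law of $X_t$ satisfies it with constant
$$\mathbf C(t):=\frac2{\rho_0}e^{-2\rho t}+\frac2\rho\big(1-e^{-2\rho t}\big).\tag{3}$$

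Malrieu and Talay [14] obtained the discrete analogue of (3) for the Euler scheme with Gaussian increments. They also studied the one-dimensional *Bernoulli scheme*, whose increments are random signs. They showed that it preserves the commutation relation of the diffusion, even with a variable diffusion coefficient, and they combined this relation with the two-point inequality of Gross [10]. However, the energy in Gross's inequality is a finite difference. Started from a point, the scheme has a finitely supported law, which cannot satisfy (1). This leaves the question whether (1) holds at equilibrium, or uniformly in time from a smooth initial law.

There are two obstacles. The first one lies at small scales. For $U(x)=x^2/2$ and step $\gamma$, the invariant measure is the law of $\sqrt{2\gamma}\sum_k\pm(1-\gamma)^k$, a Bernoulli convolution. Inequality (1) would force it to be absolutely continuous. This is known for almost all small $\gamma$ [8, 18] and for some algebraic values [19, 11], but to our knowledge it is open for all small $\gamma$. For nonlinear maps, transversality methods also give results for almost all parameters [17]. Regularization results for approximation schemes such as [4] require increments with an absolutely continuous component.

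The second obstacle lies in the tails. The invariant measure is carried by the compact attractor of an iterated function system, and we have no description of its boundary. Regularity of the density, or its convergence to that of the diffusion, gives no control of (1) for functions concentrated near this boundary.

Known concentration results for Euler schemes and contracting Markov chains, such as [7, 13, 9, 1], avoid (1). Here we prove (1), with constant (3) up to an arbitrarily small error. Section 2 contains the theorem and reduces it to an approximate convexity property of the densities. Section 3 treats variable diffusion coefficients. The convexity property is proved in Section 4 by switching a few signs along the trajectory. The proof needs a continuity estimate, which is established in Section 5.

## 2 Uniform Logarithmic Sobolev Inequalities For Multidimensional Bernoulli Schemes

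Set $h:=\sqrt{2\gamma}$, and let $Z,Z_1,Z_2,\dots$ be independent and uniform on $\{-1,1\}^d$. We consider the chain
$$X^\gamma_{n+1}=F_{Z_{n+1}}(X_n^\gamma),\qquad F_z(x):=x-\gamma\nabla U(x)+hz+\gamma^{3/2}R_{\gamma,z}(x).\tag{4}$$
The Bernoulli scheme for (2) corresponds to $R_{\gamma,z}=0$. The remainder will be useful in Section 3. We denote by $\mu_n$ the law of $X_n^\gamma$.

**Assumption (A).** The function $U$ is $\mathcal C^\infty$, its derivatives of order $\ge2$ are bounded, and $\rho I\le\operatorname{Hess}U\le MI$ with $\rho>0$. The maps $R_{\gamma,z}$ and each of their derivatives are bounded uniformly in $\gamma$ and $z$. The law $\mu_0$ has a density $e^{-U_0}$, where $U_0$ is $\mathcal C^2$ with bounded Hessian and $\operatorname{Hess}U_0\ge\rho_0I$, $\rho_0>0$.

Let $\mathfrak g$ be the smallest Lie algebra of vector fields which contains the constant fields and is stable under the bracket with $\nabla U$.

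**Assumption (H).** For every $K$ there is a point $x_*$ at which the Taylor polynomials of order $K$ of the elements of $\mathfrak g$ exhaust the polynomial vector fields of degree at most $K$.

For small $\gamma$ the maps $F_z$ are contractions. Thus $\mu_n$ converges weakly to the unique invariant probability measure $\mu_\infty$.

**Theorem 1.** *Assume (A) and (H). For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and all $n\in\mathbb N$, the law $\mu_n$ satisfies (1) with constant $\mathbf C(n\gamma)+\varepsilon$. The invariant measure $\mu_\infty$ satisfies (1) with constant $2/\rho+\varepsilon$.*

*Remark 1.* The threshold $\gamma_0$ comes from compactness arguments. It depends on $\varepsilon$ and on all the data, including the dimension.

Throughout, $\gamma$ is supposed small enough. The constants $C$, and those implied by $O(\cdot)$, may depend on the parameters already fixed, but never on $\gamma$ or on time. We choose the origin so that $\nabla U(0)=0$. If $\bar y$ solves $\bar y-\gamma\nabla U(\bar y)=y$, then
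$$F_z^{-1}(y)=\bar y-hz+O(\gamma^{3/2}),\qquad(1+\rho\gamma)|y|\le|\bar y|\le(1+2M\gamma)|y|.\tag{5}$$
Moreover $1\le\det DF_z^{-1}\le1+C\gamma$. The density $p_n$ of $\mu_n$ satisfies $p_{n+1}=\mathcal Lp_n$, where
$$\mathcal Lu(y):=\mathbb E\big[u(F_Z^{-1}y)\det DF_Z^{-1}(y)\big].$$

### 2.1 Reduction To A Convexity Property

The main estimate states that $\log p_n$ is almost convex at the scale of one step, far into the large deviation regime.

**Proposition 1.** *Assume (A) and (H), and fix $A>0$ and $\varepsilon>0$. For $\gamma$ small enough, for all $n$ and all $y$ such that $p_n(y)\ge e^{-A/\gamma}$, there is a vector $\xi$ with $|\xi|\le C/h$ such that*
$$p_n(y+v)\ge(1-\varepsilon)\,p_n(y)\,e^{\xi\cdot v}\qquad\text{for all }|v|\le3h.$$

*Proof (Theorem 1).* Fix a small $\varepsilon$ and set $A:=12d/\varepsilon$. Let $C_n$ be the best constant in (1) for $\mu_n$, so that $C_0\le2/\rho_0$. Let $X$ have law $\mu_n$ and be independent of $Z$, and let $Z^i$ be $Z$ with its $i$-th sign reversed. We tensorize the entropy, apply Gross's inequality to each sign, and use the contraction property as in [14]. This gives
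$$\operatorname{Ent}_{\mu_{n+1}}(f^2)\le C_n\big(1-(\rho-\varepsilon)\gamma\big)^2\mu_{n+1}(|\nabla f|^2)+\frac12\sum_{i=1}^d\mathbb E[D_i^2],\tag{6}$$
where $D_i:=f(F_ZX)-f(F_{Z^i}X)$. We split $\mathbb E[D_i^2]$ according to the event $\Omega:=\{p_n(X)\ge e^{-A/\gamma}\}$.

Fix $i$ and the other signs. Let $(F^s)_{s\in[-1,1]}$ interpolate linearly between the two corresponding maps $F_z$. The Cauchy–Schwarz inequality yields
$$D_i^2\le2h^2\int_{-1}^1\big(|\partial_if|+C\gamma|\nabla f|\big)^2(F^sX)\,ds.$$
Given $y$, set $x_s:=(F^s)^{-1}(y)$. Formula (5) also holds for $F^s$, so that
$$x_s=\tfrac{1+s}2\,x_1+\tfrac{1-s}2\,x_{-1}+O(\gamma^{3/2}).$$
If $p_n(x_s)\ge e^{-A/\gamma}$, Proposition 1 at the point $x_s$ and the convexity of the exponential give
$$(1-2\varepsilon)\,p_n(x_s)\le\tfrac{1+s}2\,p_n(x_1)+\tfrac{1-s}2\,p_n(x_{-1}).$$
Average over $s$ and over the other signs. Since all the Jacobians are $1+O(\gamma)$, the law of $F^sX$ restricted to $\Omega$, with $s$ uniform, has a density at most $(1+3\varepsilon)p_{n+1}$. Therefore
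$$\frac12\sum_i\mathbb E[D_i^2;\Omega]\le4\gamma(1+4\varepsilon)\,\mu_{n+1}(|\nabla f|^2).\tag{7}$$

Now set $\bar f:=f-\mu_{n+1}(f)$ and $\mathcal E:=\sup_{a\in\mathbb R}\operatorname{Ent}_{\mu_{n+1}}((f+a)^2)$. Letting $a\to\infty$ shows that $\mathcal E\ge2\mu_{n+1}(\bar f^2)$. Rothaus's lemma [3, Lemma 5.1.4] gives $\mathcal E\le\operatorname{Ent}_{\mu_{n+1}}(\bar f^2)+2\mu_{n+1}(\bar f^2)<\infty$. By Lemma 1 below,
$$\mathbb P(\Omega^c)\le e^{-A/2\gamma}\int\sqrt{p_n}\le e^{-A/3\gamma}.$$
The variational formula for the entropy then leads to
$$\frac A{3\gamma}\,\mathbb E[\bar f^2(F_ZX);\Omega^c]\le\operatorname{Ent}_{\mu_{n+1}}(\bar f^2)+\mu_{n+1}(\bar f^2)\log2\le2\mathcal E.$$
Consequently,
$$\frac12\sum_i\mathbb E[D_i^2;\Omega^c]\le2d\,\mathbb E[\bar f^2(F_ZX);\Omega^c]\le\varepsilon\gamma\,\mathcal E.\tag{8}$$

The right hand side of (6) does not change when a constant is added to $f$, so it bounds $\mathcal E$. In view of (7) and (8),
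$$(1-\varepsilon\gamma)\,C_{n+1}\le\big(1-(\rho-\varepsilon)\gamma\big)^2C_n+4\gamma(1+4\varepsilon).$$
With $\rho':=2\rho-4\varepsilon$, we obtain
$$C_n\le\frac2{\rho_0}e^{-\rho'n\gamma}+4\gamma(1+5\varepsilon)\frac{1-e^{-\rho'n\gamma}}{1-e^{-\rho'\gamma}}.$$
The difference between this bound and $\mathbf C(n\gamma)$ tends to $0$ with $(\varepsilon,\gamma)$, uniformly in $n$. Finally, (1) passes to the weak limit $\mu_\infty$. ∎

### 2.2 The Bracket Condition

**Proposition 2.** *Let $U$ be as in (A).*

1. *If $d=1$ and $U$ is not quadratic, then (H) holds.*
2. *If $U$ is the sum of a quadratic polynomial and a nonzero, integrable, real analytic function $V$, then (H) holds.*
3. *In all cases, $U(x)+se^{-|x|^2}$ satisfies (H) for all but countably many $s$.*

*Proof.* 1. Set $u:=U''$, and suppose that the Wronskian of $(u,u',u'')$ vanishes identically. If $W:=uu''-u'^2$ vanishes identically, then $\log u$ is affine and bounded, so $u$ is constant. Otherwise, on a maximal interval where $W\ne0$, one has $u''=au+bu'$ with constants $a,b$. Then $W'=bW$, so this interval is $\mathbb R$. A bounded positive solution of such an equation is constant. Both cases are excluded.

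Hence, at some point $x_*$, the Taylor polynomials of order $3$ of $1,U',U'',U'''$ are independent. The Lie algebra $\mathfrak g+\mathbb RU'\partial$ thus contains fields $V_k$ which vanish exactly to order $k$ at $x_*$, for $k\le3$. For $k\ge3$, the field $V_{k+1}:=[V_2,V_k]$ vanishes exactly to order $k+1$. The fields $[\partial,V_{k+1}]$, $k\ge0$, belong to $\mathfrak g$ and give (H).

2. The Taylor polynomials of order $K$ at $0$ of the functions $\partial^\beta U$, $|\beta|\ge1$, span all polynomials of degree at most $K$. Otherwise analyticity would give $\partial_1^3P(\partial)V=0$ for a nonzero polynomial $P$, and then $\widehat V=0$. Since $\nabla\partial^\beta U\in\mathfrak g$, every gradient field agrees at $0$, to any given order, with an element of $\mathfrak g$. We conclude with the identity
$$[\nabla(x_i^2/2),\nabla f]=\nabla(x_i\partial_if)-2(\partial_if)\,e_i.$$

3. The same argument gives the spanning property for $e^{-|x|^2}$. For each $K$, the spanning property for $U+se^{-|x|^2}$ thus holds outside the zeros of a minor, which is a nonzero polynomial in $s$. ∎

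## 3 One-Dimensional Bernoulli Schemes With Variable Diffusion Coefficient

We now consider the scheme of [14, Section 3], with kernel
$$Jf(x)=\mathbb E\big[f\big(x+\gamma b(x)+\sqrt{2\gamma}\,\sigma(x)Z\big)\big].$$
We suppose that $\sigma$ and $b$ are $\mathcal C^\infty$, that $\sigma>0$, that $\sigma'$ has compact support, and that the derivatives of $b$ of order $\ge1$ are bounded.

Let $\Theta$ be a primitive of $1/\sigma$. As $z^2=1$, Taylor's formula gives
$$\Theta\big(x+\gamma b(x)+h\sigma(x)z\big)=\Theta(x)+hz+\gamma\Big(\frac b\sigma-\sigma'\Big)(x)+O(\gamma^{3/2}).$$
The remainder vanishes outside a fixed compact set, and each of its derivatives is $O(\gamma^{3/2})$. In the variable $\Theta$ the scheme is thus of the form (4), with
$$U''\circ\Theta=\sigma\sigma''+\frac{\sigma'}\sigma b-b'.\tag{9}$$
This is the curvature which appears in [14]. Theorem 1 and Proposition 2 give the following result.

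**Theorem 2.** *In addition to the above assumptions, suppose that the function (9) is not constant and is bounded from below by $\rho>0$. For every $\varepsilon>0$ and all small enough $\gamma$, the invariant measure $\nu_\gamma$ of $J$ satisfies*
$$\operatorname{Ent}_{\nu_\gamma}(f^2)\le\Big(\frac2\rho+\varepsilon\Big)\int(\sigma f')^2\,d\nu_\gamma.$$
*If the image of the initial law by $\Theta$ is as in (A), the law after $n$ steps satisfies this inequality with constant $\mathbf C(n\gamma)+\varepsilon$, for all $n$.*

## 4 Approximate Convexity Of The Densities

Assumption (H) enters only through the next estimate, which is proved in Section 5. We write $\|\varphi\|_\alpha$ for the sum of the supremum norm and the $\alpha$-Hölder seminorm.

**Proposition 3.** *Under (A) and (H), there are $\alpha>0$ and $C$ such that $\|e^{|\cdot|}p_n\|_\alpha\le C$ for all $n$ and all small enough $\gamma$.*

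### 4.1 Gaussian Bounds

**Lemma 1.** *There are positive constants $\kappa,\kappa',C_*$ such that, for all $n$,*
$$p_n(y)\le C_*e^{-2\kappa|y|^2}\ \text{ on }\mathbb R^d,\qquad p_n(y)\ge C_*^{-1}e^{-\kappa'|y|^2}\ \text{ if }|y|\le\frac1{8\kappa'h}.$$

*Proof.* On any fixed ball, $p_n$ is bounded from above and away from $0$, uniformly in $n$ and small $\gamma$. Indeed, take a sequence along which $\gamma\to0$ and $n\gamma\to t\in[0,\infty]$. Then $\mu_n$ converges weakly to the law of (2) at time $t$; for $t=\infty$ this follows from the case of finite times and from the contraction property. The limit has a positive continuous density, and Proposition 3 makes the convergence of the densities locally uniform.

Set $\omega_a(y):=e^{-a|y|^2}$. By (5),
$$\log\frac{\mathcal L\omega_a(y)}{\omega_a(y)}=\sum_i\log\cosh(2ah\bar y_i)-a(|\bar y|^2-|y|^2)+O(\gamma+\gamma^2|y|^2).$$
Since $\log\cosh u\le u^2/2$, we get
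$$\mathcal L\omega_a(y)\le e^{\gamma(C-a\rho|y|^2)}\omega_a(y)\qquad\text{if }a\le\rho/8.\tag{10}$$
Take $a=2\kappa<\min(\rho/8,\rho_0/2)$. Then $\mathcal L\omega_a\le\omega_a$ outside a fixed ball, and the upper bound follows by induction on $n$.

Next take $\kappa'$ large, and set $r_1:=1/(4\kappa'h)$. Since $\log\cosh u\ge u^2/3$ on $[-1,1]$, we have $\mathcal L\omega_{\kappa'}\ge e^{\gamma(|y|^2-C)}\omega_{\kappa'}$ for $|y|\le r_1$. As $1\le\mathcal L1\le1+C\gamma$, the function $u:=\omega_{\kappa'}-e^{-\kappa'r_1^2}$ satisfies $\mathcal Lu\ge u$ for $r_0\le|y|\le r_1$, with $r_0$ fixed. It is negative for $|y|>r_1$. By induction, $p_n\ge u/C$. ∎

### 4.2 Switching Signs

We compare the trajectories which end at $y$ with those which end at $y+v$. When the scheme is run backward, nearby trajectories move apart. We keep them at distance $O(h)$ by reversing a bounded number of signs per unit of time. This number is rounded at random, so that only the first correction has a cost on average. The construction is a discrete relative of coupling by change of measure [2].

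*Proof (Proposition 1).* Set
$$k:=\lceil\gamma^{-1/2}\rceil,\qquad\tau:=\lceil\log^2\gamma\rceil,\qquad\bar n:=\min(n,\tau k^2).$$
For a word $w=(z_1,\dots,z_{\bar n})$, let $y_0:=y$ and $y_l:=F_{z_l}^{-1}(y_{l-1})$. Let $J_w(y)$ be the Jacobian determinant of $y\mapsto y_{\bar n}$. Then
$$p_n(y)=2^{-d\bar n}\sum_wJ_w(y)\,p_{n-\bar n}(y_{\bar n}).\tag{11}$$
After division by $p_n(y)$, the terms of this sum define a probability measure $\mathbb Q$ on words.

*Step 1: the end of the backward path.* Set
$$V_l:=\log\frac{C_*\,\omega_\kappa(y_l)}{p_{n-l}(y_l)}\ \ge\ \kappa|y_l|^2.$$
We have $V_0\le(A+1)/\gamma$, and (10) gives
$$\mathbb E_{\mathbb Q}\big[e^{V_{l+1}}\mid z_1,\dots,z_l\big]\le e^{V_l+\gamma(C-\kappa\rho|y_l|^2)}.\tag{12}$$
Let $l_*$ be the first index such that $V_l>(A+2)/\gamma$. The maximal inequality for supermartingales yields $\mathbb Q(l_*\le\bar n)\le e^{C\tau-1/\gamma}$.

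For $l<l_*$ we have $V_l\le C(1+|y_l|^2)$. This follows from Lemma 1 if $|y_l|\le1/(8\kappa'h)$, and from the definition of $l_*$ otherwise. By (12) and Jensen's inequality,
$$\mathbb E_{\mathbb Q}[V_{l+1};l_*>l+1]\le(1-\gamma/C)\,\mathbb E_{\mathbb Q}[V_l;l_*>l]+C\gamma.$$
If $\bar n=\tau k^2$, it follows that $\mathbb E_{\mathbb Q}[V_{\bar n};l_*>\bar n]\le C$. Hence, with $\mathbb Q$-probability at least $1-\varepsilon$,
$$|y_{\bar n}|\le C/h,\qquad\text{and}\qquad|y_{\bar n}|\le C\ \text{ if }\bar n<n.\tag{13}$$

*Step 2: choice of the windows.* Cut $\{1,\dots,\bar n\}$ into consecutive windows of $k$ steps, ignoring an incomplete last one. In a given window, let $k_i^\pm$ be the number of signs $\pm$ in coordinate $i$, and let $k_*:=\min_{i,\pm}k_i^\pm$.

Under the uniform law on words, $k_*<k/4$ has probability at most $2de^{-k/8}\le e^{-k/9}$. The density of $\mathbb Q$ with respect to this law is at most $e^{C\tau+A/\gamma}$. Set $L:=9(A+1)$. The $\mathbb Q$-probability that more than $Lk$ windows have $k_*<k/4$ is then at most
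$$e^{C\tau+A/\gamma}\,2^{\tau k}e^{-Lk^2/9},$$
which tends to $0$.

Given $s\in\{0,\dots,k-1\}$ and $\vartheta\in[k/8,k/4]$, *select* the windows whose rank equals $s$ modulo $k$. There are at most $\tau$ of them. Call a selected window *active* if $k_*\ge\vartheta$. Call a word *good* if

- it satisfies (13);
- at most $L/\varepsilon$ selected windows are inactive;
- $|k_*-\vartheta|>\sqrt k$ in every selected window.

Draw $s$ and $\vartheta$ uniformly. The second condition fails with probability at most $\varepsilon+o(1)$, by Markov's inequality. The third one fails with probability $O(\tau/\sqrt k)$. We can thus fix $s$ and $\vartheta$ such that $\mathbb Q(\text{good})\ge1-3\varepsilon$.

*Step 3: the switching.* Let $w$ be good and $|v|\le3h$. We build a random word $w'$ from left to right, together with its backward path $(y'_l)$ issued from $y+v$. Write $v_l:=y'_l-y_l$. Outside the active windows we copy $w$.

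When an active window begins after step $l$, we draw $m\in\mathbb Z^d$ by rounding each coordinate of $-v_l/(2h)$ to one of the two nearest integers, independently and without bias. If $m_i\ge0$, we turn $m_i$ uniformly chosen plus signs of coordinate $i$ in this window into minus signs. If $m_i<0$, we turn $|m_i|$ minus signs into plus signs.

The gaps between active windows, including the initial and final ones, have at most $C/\gamma$ steps. By (5) and induction, $|v_l|\le Ch$ for all $l$, and $|m|\le C$. Indeed, across an active window,
$$v_{l+k}=v_l+2hm+O(\gamma).\tag{14}$$
This vector has norm at most $3\sqrt d\,h$, and its conditional mean is $O(\gamma)$. Across a gap, the difference is multiplied by a bounded matrix which depends only on $w$, up to an error $O(\gamma)$.

It follows that, given $w$, the mean of $m$ is $O(h)$ in every active window but the first one. In the first one, it is a linear function of $v/h$ with bounded coefficients, up to $O(h)$. Similarly, the mean of $v_{\bar n}$ is a linear function of $v$ with bounded coefficients, up to $O(\gamma)$.

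Let $\Pi(w,w')$ be the probability of producing $w'$. Define a reverse procedure, which reads an arbitrary word $w'$ and builds $w$. In each window which is active for $w'$, it draws $m$ from $v_l=y'_l-y_l$ by the same rule and makes the opposite changes of signs, at uniformly chosen places. It aborts if this is impossible. Its transition probabilities satisfy $\sum_w\Pi'(w',w)\le1$.

If $w$ is good and $\Pi(w,w')>0$, the two words have the same active windows, thanks to the margin $\sqrt k$. Hence $\Pi'(w',w)/\Pi(w,w')$ is a product over the active windows and the coordinates. For $m_i\ge0$ the factor is $\binom{k_i^+}{m_i}\big/\binom{k_i^-+m_i}{m_i}$, and the case $m_i<0$ is symmetric. Since $k_i^\pm\ge k/8$,
$$\log\frac{\Pi'(w',w)}{\Pi(w,w')}=\sum_{\text{active windows}}\ \sum_im_i\log\frac{k_i^+}{k_i^-}+O(\tau/k).\tag{15}$$

*Step 4: conclusion.* Insert $\sum_{w\text{ good}}\Pi'(w',w)\le1$ in formula (11) for $y+v$. We get
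$$p_n(y+v)\ge p_n(y)\sum_{w\text{ good}}\mathbb Q(w)\sum_{w'}\Pi(w,w')\,e^{\Xi(w,w')},$$
where
$$\Xi:=\log\frac{\Pi'(w',w)}{\Pi(w,w')}+\log\frac{J_{w'}(y+v)}{J_w(y)}+\log\frac{p_{n-\bar n}(y'_{\bar n})}{p_{n-\bar n}(y_{\bar n})}.$$
The second term is $O(\tau h)$, since each step contributes $O(\gamma h)$. If $\bar n<n$, the third term is $O(h^\alpha)$ by (13), Proposition 3 and Lemma 1. If $\bar n=n$, it equals $-\nabla U_0(y_{\bar n})\cdot v_{\bar n}+O(\gamma)$, and $|\nabla U_0(y_{\bar n})|\le C/h$.

In view of (15) and of the means computed in Step 3,
$$\sum_{w'}\Pi(w,w')\,\Xi(w,w')=\xi_w\cdot v+O(\tau h+h^\alpha),$$
where $\xi_w$ does not depend on $v$ and $|\xi_w|\le C/h$. Jensen's inequality gives the result, with $\xi:=\mathbb E_{\mathbb Q}[\xi_w\mid\text{good}]$ and with $4\varepsilon$ in place of $\varepsilon$. ∎

## 5 A Uniform Hölder Estimate For The Densities

We now prove Proposition 3. We first show that the Taylor polynomial of order $K$ of a long composition of the maps $F_z$ is well spread, up to an exponential loss whose rate does not depend on $K$. For large $K$, this allows us to compare the composition with a Gaussian polynomial. Higher derivatives were used in [5] to separate the compositions of an iterated function system. Comparison with a Haar measure up to a small loss is familiar from [6].

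Set $\lambda:=\rho/2$ and $\Lambda:=2M$. In this section a *unit of time* consists of $\lceil1/\gamma\rceil$ steps, and $g_t$ is the random map $X_0^\gamma\mapsto X^\gamma_{t\lceil1/\gamma\rceil}$. The higher derivatives of $F_z$ are $O(\gamma)$, so the chain rule gives
$$\|Dg_t\|\le e^{-\lambda t},\quad\|Dg_t^{-1}\|\le e^{\Lambda t},\quad\|D^jg_t\|\le C(j),\quad|\nabla\log\det Dg_t|\le C.\tag{16}$$
By Donsker's theorem and Gronwall's lemma, as $\gamma\to0$ the flow of the scheme converges in law to that of (2). The convergence holds with all space derivatives, locally uniformly in time and space.

### 5.1 Weighted Bounds

Define
$$W_t(y):=e^{|y|-|g_t^{-1}y|}\det Dg_t^{-1}(y),\qquad Q_t\varphi(y):=\mathbb E\big[W_t(y)\,\varphi(g_t^{-1}y)\big].$$
The semigroup $(Q_t)$ describes the evolution of $e^{|\cdot|}p_n$. By (16),
$$|\log W_t(y)-\log W_t(y')|\le C|g_t^{-1}y-g_t^{-1}y'|\le Ce^{\Lambda t}|y-y'|.\tag{17}$$
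In expectations weighted by $W_t(y)$, "the path" is the trajectory of the scheme from $g_t^{-1}y$ to $y$.

**Lemma 2.** *(i) $Q_11(y)\le Ce^{-\lambda|y|}$.*

*(ii) For each $\varepsilon>0$ and $\gamma$ small enough, $Q_t1\le C_\varepsilon e^{\varepsilon t}$ for all $t$.*

*(iii) For each closed ball $O$ there is $c_0>0$ such that $\mathbb E[W_t(y);\text{the path avoids }O]\le Ce^{-c_0t}$.*

*Proof.* We have $|g_1^{-1}y|\ge(1+\lambda)|y|-|g_1^{-1}0|$. By Gronwall's lemma, $\mathbb Ee^{|g_1^{-1}0|}\le C$. This proves (i).

For smooth $u$, the function $\gamma^{-1}(\mathcal Lu-u)$ converges locally uniformly to $\mathbf L^*u:=\operatorname{div}(\nabla u+u\nabla U)$. Let $u_0$ be smooth, positive and equal to $e^{-|x|}$ outside the unit ball. By (5), $\mathcal Lu_0(y)\le e^{\gamma(C-\rho|y|)}u_0(y)$ for $|y|\ge2$. Thus $\mathcal Lu_0\le(1-\gamma)u_0$ and $\mathbf L^*u_0\le-u_0$ outside a fixed ball.

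For (ii), take $u_1:=e^{-U}$, so that $\mathbf L^*u_1=0$. For (iii), let $x_*$ be the center of $O$ and take $u_1:=(2-e^{-\beta|x-x_*|^2})e^{-U}$. For $\beta$ large, $\mathbf L^*u_1<0$ outside the interior of $O$.

Set $u:=\zeta u_1+\delta u_0$. Here $\delta>0$ is chosen small, and then the smooth cutoff $\zeta$ is chosen equal to $1$ on so large a ball that $|\mathbf L^*(\zeta u_1)-\zeta\mathbf L^*u_1|\le\delta u_0/2$. We obtain $\mathbf L^*u\le\varepsilon u/4$ everywhere in the first case, and $\mathbf L^*u\le-2c_0u$ outside $O$ in the second case. Since $u=\delta u_0$ outside a compact set, for small $\gamma$ we have respectively
$$\mathcal Lu\le(1+\varepsilon\gamma/2)u,\qquad\mathbf 1_{O^c}\,\mathcal Lu\le(1-c_0\gamma)u.$$
As $u$ is comparable to $e^{-|x|}$, it remains to iterate. ∎

### 5.2 The Law Of The Taylor Polynomials

Let $G$ be the group of polynomial maps of $\mathbb R^d$ of degree at most $K$ which fix $0$ and have an invertible linear part. The product is composition truncated at degree $K$. For $\pi\in G$, let $\pi_j$ be its homogeneous part of degree $j$, and $\|\pi_j\|$ the supremum of $|\pi_j|$ on the unit ball.

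Let $\mathfrak m$ be a left Haar measure on $G$, and define the modular function by $\mathfrak m(Sa)=\Delta(a)\mathfrak m(S)$. Then $\Delta^{-1}\mathfrak m$ is a right Haar measure.

Denote by $j_xg\in G$ the Taylor polynomial of $v\mapsto g(x+v)-g(x)$, so that $j_x(f\circ g)=j_{g(x)}f\cdot j_xg$. The bounds on derivatives in (16), with $t=1$, define a compact set $\mathcal J\subset G$ which contains all the $j_xg_1$.

**Lemma 3.** *There is an integer $N$, independent of $K$, with the following property. For all large $K$, there are a compact neighborhood $\mathcal V$ of the identity in $G$ and elements $a^1,\dots,a^N$ such that $\mathcal V\mathcal J\subset\bigcup_ia^i\mathcal V$.*

*Proof.* Choose $K_0$ such that $4e^{\Lambda-\lambda K_0}\le1/2$. For $K=K_0$, define $\mathcal V$ by $\|\pi_1^{\pm1}\|\le2$ and $\|\pi_j\|\le1$ for $j\ge2$. Compactness provides $N$ and the polynomials $a^i$, which we keep for all larger $K$.

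To pass from $K-1$ to $K$, add a condition $\|\pi_K\|\le b$. Given $\pi\in\mathcal V$ and $f\in\mathcal J$, choose $i$ such that $\pi':=(a^i)^{-1}\pi f$ satisfies the conditions of degree less than $K$. The linear part of $(a^i)^{-1}$ is $\pi_1'f_1^{-1}\pi_1^{-1}$, whose norm is at most $4e^\Lambda$. Hence $\|\pi'_K\|\le4e^{\Lambda-\lambda K}b+C$, where $C$ does not depend on $b$. Take $b=2C$. ∎

**Lemma 4.** *Fix $K$. There are a closed ball $O$ and $\theta\in(0,1/2]$ such that, for every large integer $T$, for $\gamma$ small enough, and for all $x\in\mathbb R^d$ and $a\in G$,*
$$\mathbb P(j_xg_T\in\mathcal V^{-1}a)\le e^{T/\theta}\Delta(a),$$
$$\mathbb P\big(j_xg_T\in\mathcal V^{-1}a,\ \text{the path from }x\text{ meets }O\text{ by time }\theta T\big)\le e^{2T}\Delta(a).$$

*Proof.* The events are empty unless $a$ belongs to the compact set $\mathcal V\mathcal J^T$. On this set $\Delta\ge e^{-T/\theta}$ if $\theta$ is small, which proves the first bound.

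For the second bound, consider first the diffusion (2) and the Taylor polynomial $J_t$ of its flow at $x$. The pair $(X_t,J_t)$ solves an equation on $\mathbb R^d\times G$ whose vector fields are the natural lifts of those of (2). Lifting preserves brackets, and the value of a lifted field at $(x,\mathrm{id})$ is its Taylor polynomial at $x$. Thus (H) gives the parabolic Hörmander condition on $O\times\{\mathrm{id}\}$, for a small ball $O$ centered at $x_*$.

We use the following form of Hörmander's theorem [12, Section 3]. Suppose that the coefficients have bounded derivatives of all positive orders and satisfy this condition on a compact set of starting points. Then the density at time $1$ is bounded and decays faster than any power, uniformly over these starting points. Since $(J_t)_{t\le1}$ stays in a fixed compact set, the theorem applies after a cutoff in $J$. For $x\in O$, the density of $(X_1,J_1)$ with respect to $dy\otimes\mathfrak m$ is therefore at most $C(1+|y|)^{-d-1}$.

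Now let $x$ be arbitrary and let $\varsigma$ be the hitting time of $O$. On $\{\varsigma\le\theta T\}$, write $J_T=J''J'J_\varsigma$, where $J'$ corresponds to the interval $[\varsigma,\varsigma+1]$. Condition on the past at time $\varsigma$ and on the Brownian increments after $\varsigma+1$. Then $J''$ is a function of $X_{\varsigma+1}$. By left invariance, the conditional probability of $\{J_T\in\mathcal V^{-1}a\}$ is at most
$$C\Delta(a)\Delta(J_\varsigma)^{-1}\le Ce^{C\theta T}\Delta(a),$$
with $C$ independent of $T$ and $\theta$. This is at most $\frac12e^{2T}\Delta(a)$ for $\theta$ small and $T$ large.

The event in the statement is closed. By weak convergence, the bound with $e^{2T}$ holds for the scheme, uniformly for $(x,a)$ in a compact set. Finally, the path from $x$ stays at distance at least $e^{-\Lambda T}|x|$ from the path from $0$. So the probability of meeting $O$ tends to $0$ as $|x|\to\infty$, uniformly in $\gamma$. ∎

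For $t\in T\mathbb N$, cut $[0,t]$ into blocks of length $T$. A block is *late* if the path does not meet $O$ during its first $\theta T$ units. A path is *regular* if at most $\theta t/T$ blocks are late.

**Lemma 5.** *Let $\psi$ be independent of the scheme, with law proportional to the right Haar measure on $\mathcal V$. There are $T$ and $c_1>0$ such that, for all $t\in T\mathbb N$, all $x,y$ and all Borel sets $S\subset G$,*
$$\mathbb P(\psi\,j_xg_t\in S,\ \text{the path from }x\text{ is regular})\le C(e^4N)^t\,\mathfrak m(S),\tag{18}$$
$$\mathbb E[W_t(y);\ \text{the path is not regular}]\le e^{-c_1t}.\tag{19}$$

*Proof.* Write $J_s:=j_xg_s$, and apply Lemma 3 for $s=t,t-1,\dots,1$. We get a deterministic family of $N^t$ sequences $(a_s)_{0\le s\le t}$, with $a_t=\mathrm{id}$, one of which satisfies $\psi J_tJ_s^{-1}\in a_s\mathcal V$ for all $s$. After the change of variable $\phi=\psi J_t$, the left hand side of (18) is at most
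$$C\sum_{(a_s)}\int_S\mathbb P\big(\text{regular},\ \phi J_s^{-1}\in a_s\mathcal V\text{ for all }s\big)\,\frac{\mathfrak m(d\phi)}{\Delta(\phi)}.$$

Fix the set of late blocks. Given the past at time $s$, the constraint at time $s+T$ requires the Taylor polynomial of the next block to lie in $\mathcal V^{-1}a$, where $a:=a_{s+T}^{-1}\phi J_s^{-1}$. The constraint at time $s$ gives $\Delta(a)\le C\Delta(a_s)/\Delta(a_{s+T})$, and the one at time $0$ gives $\Delta(a_0)\le C\Delta(\phi)$. We apply Lemma 4 to each block and sum over the sets of late blocks. The probability in the integral is then at most $C(2C)^{t/T}e^{3t}\Delta(\phi)$, where $C$ does not depend on $T$. This proves (18) for $T$ large.

For (19), use Lemma 2 with $\varepsilon=c_0\theta^2/4$. Each block contributes a factor at most $Ce^{\varepsilon T}$, and a late block at most $Ce^{\varepsilon T-c_0\theta T}$. The left hand side is thus at most $(2C)^{t/T}e^{(\varepsilon-c_0\theta^2)t}$. Take $T$ large and $c_1:=c_0\theta^2/2$. ∎

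### 5.3 Cancellations For Gaussian Polynomials

**Lemma 6.** *Let $q\ge3$, $K\ge2q$, $r\in(0,1)$ and $\ell:=r^{1/(20qd)}$. Let $\nu$ be a finitely supported measure on $B(0,C\ell)$ such that $\nu(B(z,s))\le Cs^d$ for all $z$ and all $s\in[r,1]$. Let $\Phi_z=\operatorname{div}\Psi_z+\Psi'_z$, where $\Phi_z$, $\Psi_z$ and $\Psi_z'$ are Lipschitz and*
$$|\Phi_z|\le C,\qquad|\Psi_z|+|\Psi'_z|\le Cr/\ell.$$
*Let $\pi$ be a polynomial map of degree $K$ with $\pi(0)=0$, whose other coefficients are independent standard Gaussian variables. Then, with $C'$ depending only on $C,q,K,d$,*
$$\mathbb P\Big(\Big|\int\Phi_z(\pi(z))\,\nu(dz)\Big|>C'\ell^{d+1}\Big)\le C'r^{q/10}.$$

*Proof.* Cover the support of $\nu$ by $O(\ell^{-d})$ cubes $b$ of a grid of side $\ell^2$. Let $I_b$ be the part of the integral over $b$, so that $|I_b|\le C\ell^{2d}$. Say that $q$ cubes are *separated* if they lie at distance at least $\ell^2$ from each other and from $0$. We claim that, for such cubes,
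$$\mathbb E\prod_bI_b^2\le Cr^{q/4}.\tag{20}$$

Expand the product, with two points $z_b,z_b'$ in each cube. The pairs such that $|z_b-z_b'|<\sqrt r$ have $\nu\otimes\nu$-measure at most $C\sqrt r$. For each other pair, a product of $2q$ affine functions gives a polynomial $P_b$ which equals $1$ at $z_b$ and vanishes at $0$ and at the other $2q-1$ points. Its coefficients are $O(r^{-1/2}\ell^{2-4q})$.

Adding a vector multiple of $P_b$ to $\pi$ moves $\pi(z_b)$ and none of the other $2q-1$ values. We can thus integrate by parts against the Gaussian density, simultaneously for all these $b$. Each of them contributes a factor $C(r/\ell)\,r^{-1/2}\ell^{2-4q}\le Cr^{1/4}$. This proves (20).

Call $b$ heavy if $|I_b|>r^{1/16}$. By (20), the probability that there are $q$ separated heavy cubes is at most $C\ell^{-dq}r^{q/8}\le Cr^{q/10}$. Outside this event the number of heavy cubes is bounded, and then
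$$\sum_b|I_b|\le C\ell^{2d}+C\ell^{-d}r^{1/16}\le C\ell^{d+1}.\qquad∎$$

### 5.4 Rough Points Are Sparse

Set $D:=(d+1)\Lambda$. Let $S_t\varphi(x)$ be the mean of $\varphi$ on $B(x,e^{-\lambda t})$. Given $c>0$, call $y$ *$t$-rough* if $|y|\le Dt+1$ and
$$Q_t(\varphi-S_t\varphi)(y)>e^{-ct}$$
for some function $\varphi$ with $|\varphi|\le1$ and Lipschitz constant at most $e^{10\Lambda t}$.

**Lemma 7.** *There are $c\in(0,\lambda/2]$, $T$ and $C$ such that the following holds for all $t\in T\mathbb N$. The points within distance $2e^{-2\Lambda t}$ of a $t$-rough point fill at most a fraction $Ce^{-ct}$ of any ball of radius at least $e^{-\lambda t}$.*

*Proof.* *Step 1: the parameters.* Set $r:=e^{-\lambda t}$ and $\delta:=e^{-12\Lambda t}$. Choose $K_1\ge12\Lambda/\lambda$, and let $d_1$ be the number of coefficients of degrees $1$ to $K_1$ of a polynomial map. Choose $q\ge3$ so large that
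$$\delta^{-d-d_1}(e^4N^2)^t\,r^{q/10}\le e^{-Dt}r^{d+1}.\tag{21}$$
This choice can be made before that of $K$, because $N$ does not depend on $K$. Set $\ell:=r^{1/(20qd)}$, and choose $K\ge\max(2q,K_0,K_1)$ such that $\ell^K\le\delta$. None of $K_1,q,K$ depends on $t$. Take $T$ and $c_1$ from Lemma 5, and set $c:=\frac13\min(c_1,\lambda/(20qd))$.

*Step 2: localization.* It suffices to consider a ball $I$ of radius $r$ which contains a rough point. Let $\mathcal Y$ be a maximal $e^{-2\Lambda t}$-separated set of rough points of $I$, with associated functions $\varphi_y$. Let $\nu$ give mass $e^{-2d\Lambda t}$ to each point of $\mathcal Y$. The lemma follows from
$$\Sigma:=\int Q_t(\varphi_y-S_t\varphi_y)(y)\,\nu(dy)\le Cr^de^{-2ct},\tag{22}$$
since then $\nu(I)\le Cr^de^{-ct}$.

Write $g:=g_t$. Comparing volumes, (16) gives, for every realization of $g$,
$$\nu\big(g(B(x,s))\big)\le Cs^d\det Dg(x),\qquad r\le s\le1.\tag{23}$$
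Let $\chi$ be a smooth probability density supported in the unit ball. Set
$$\Phi_{x,y}(v):=\chi(v/\ell)\,(\varphi_y-S_t\varphi_y)(x+v),\qquad I_x:=\int\Phi_{x,y}(g^{-1}y-x)\,\nu(dy).$$
The integrand vanishes unless $g(x)$ belongs to the doubled ball $2I$. On its support, $W_t(y)=W_t(g(x))(1+O(\ell))$ by (17). Therefore
$$\Sigma\le C\int\mathbb E\Big[W_t(g(x))\,\mathbf 1_{2I}(g(x))\big(\ell^{-d}|I_x|+\ell\det Dg(x)\big)\Big]dx.\tag{24}$$

By (23), $|I_x|\le C\ell^d\det Dg(x)$. Let $\mathcal B_x$ be the event that the path from $x$ is regular and $|I_x|>C''\ell^{d+1}\det Dg(x)$. We show in Step 3 that, for $C''$ large,
$$\mathbb P(\mathcal B_x)\le Ce^{-Dt}r^{d+1}.\tag{25}$$
When $g(x)\in2I$ we have $W_t(g(x))\det Dg(x)\le Ce^{Dt-|x|}$. So the events $\mathcal B_x$ contribute at most $Cr^{d+1}$ to (24). After the change of variable $y=g(x)$, the rest is at most
$$C\int_{2I}\Big(\ell\,Q_t1(y)+\mathbb E[W_t(y);\text{not regular}]\Big)dy.$$
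Lemma 2(ii) with $\varepsilon=c$ and (19) now give (22).

*Step 3: proof of (25).* Take $\psi$ as in Lemma 5. Restrict to the event that the coefficients of $\psi-\mathrm{id}$ of degree at most $K_1$ are smaller than $\delta$ in absolute value. This event is independent of $g$ and has probability at least $\delta^{d_1}/C$. On it, $\psi(v)=v+O(\delta)$ for $|v|\le Cr$.

By Lemma 3, $\psi\,j_xg$ lies in one of $N^t$ left translates of $\mathcal V$. Cover $2I$ by $C\delta^{-d}$ balls of radius $\delta$, to locate $g(x)$. This sorts the relevant pairs $(\psi,g)$ into at most $CN^t\delta^{-d}$ classes. Fix a representative $(\psi^*,g^*)$ of a class. For any member of this class,
$$\pi:=(\psi\,j_xg)^{-1}(\psi^*j_xg^*)$$
belongs to the compact set $\mathcal V^{-1}\mathcal V$. In particular, $\det Dg(x)$ and $\det Dg^*(x)$ are comparable. Taylor's formula, (16) and $\ell^K\le\delta$ yield, for $|z|\le C\ell$,
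$$g(x+\pi(z))=g^*(x+z)+O(\delta),\qquad g^*(x+\pi^{-1}(z))=g(x+z)+O(\delta).$$

Set $z(y):=(g^*)^{-1}y-x$. By the second relation, only the points such that $|z(y)|\le C\ell$ contribute to $I_x$. By the first one, these points satisfy $g^{-1}y-x=\pi(z(y))+O(e^{\Lambda t}\delta)$. The Lipschitz constant of $\Phi_{x,y}$ is $O(e^{10\Lambda t})$, and $e^{11\Lambda t}\delta\le\ell$. Hence
$$\frac{I_x}{\det Dg^*(x)}=\int\Phi_{x,y(z)}(\pi(z))\,\nu^*(dz)+O(\ell^{d+1}),\tag{26}$$
where $\nu^*$ is the image of $\nu/\det Dg^*(x)$ by $y\mapsto z(y)$, restricted to $B(0,C\ell)$.

The measure $\nu^*$ depends only on the class, and by (23) it satisfies the hypothesis of Lemma 6. So do the functions $\Phi_{x,y}$, because
$$\varphi-\varphi(\cdot+v)=-\operatorname{div}\int_0^1v\,\varphi(\cdot+sv)\,ds.$$
Let $S$ be the set of $\pi\in\mathcal V^{-1}\mathcal V$ for which the integral in (26) exceeds $C'\ell^{d+1}$ in absolute value. On this compact set, the Haar measures are comparable to the Gaussian measure. Lemma 6 thus gives $\mathfrak m(S^{-1})\le Cr^{q/10}$.

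On $\mathcal B_x$, a member of the class satisfies $\psi\,j_xg\in(\psi^*j_xg^*)S^{-1}$. Apply (18), use left invariance and sum over the classes:
$$\delta^{d_1}\,\mathbb P(\mathcal B_x)\le CN^t\delta^{-d}(e^4N)^t\,r^{q/10}.$$
In view of (21), this is (25). ∎

### 5.5 From Most Points To All Points

*Proof (Proposition 3).* Take $c$ and $T$ from Lemma 7. Set $\alpha:=c/(10\Lambda)$, and use Lemma 2(ii) with $\varepsilon:=c/20$. Let $\mathcal G_t$ be the set of points $y$ with $|y|\le Dt$ whose distance to the $t$-rough points exceeds $e^{-2\Lambda t}$.

*Step 1: from $\mathcal G_t$ to $\mathcal G_{2t}$.* We claim that
$$Q_t\mathbf 1_{\mathcal G_{2t}^c}\le Ce^{-ct}\quad\text{on }\mathcal G_t.\tag{27}$$
The points of norm larger than $2Dt$ contribute at most $e^{(d\Lambda-D)t}\le e^{-ct}$. Choose $0\le\varphi\le1$ with Lipschitz constant $e^{4\Lambda t}$, equal to $1$ within distance $e^{-4\Lambda t}$ of the $2t$-rough points and to $0$ beyond twice this distance. Lemma 7 gives $S_t\varphi\le Ce^{-2ct}$. On $\mathcal G_t$ we thus have $Q_t\varphi\le e^{-ct}+Ce^{(\varepsilon-2c)t}$, which proves (27).

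*Step 2: the first level.* Fix a large radius $R$. Let $q_t(x,y)$ be the transition density of (2). The functions $q_1$ and $\nabla_xq_1$ are bounded [15, Theorem 1.2]. These bounds extend to all $t\ge1$, since the semigroup of (2) does not increase supremum norms or Lipschitz constants. So, for $|y|\le R+1$ and $|\varphi|\le1$,
$$e^{|y|}\int q_t(x,y)\,e^{-|x|}(\varphi-S_t\varphi)(x)\,dx\le Ce^{-\lambda t}.$$
For fixed $t$, the left hand side is the limit of $Q_t(\varphi-S_t\varphi)(y)$ as $\gamma\to0$. The convergence is uniform over these $y$ and over the admissible functions $\varphi$. Hence $B(0,R)\subset\mathcal G_{t_0}$ for every large $t_0\in T\mathbb N$ and $\gamma$ small enough.

*Step 3: small increments.* Fix $n_0<\lceil1/\gamma\rceil$, and set $\varphi_0:=e^{|\cdot|}p_{n_0}$ and $\varphi_s:=Q_s\varphi_0$. Lemma 2(ii) and (17) also hold for a fraction of a unit of time, so $\varphi_0$ is uniformly bounded and Lipschitz. For a fixed horizon $\bar s$, the quantity $H:=\max_{s\le\bar s}\|\varphi_s\|_\alpha$ is finite. We show that, for $R$ and then $t_0$ large enough,
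$$|\varphi_s(y)-\varphi_s(y')|\le(H/2+C)\,\eta^\alpha\quad\text{if }s\le\bar s\text{ and }\eta:=|y-y'|\le e^{-4\Lambda t_0}.\tag{28}$$
The constants in this step do not depend on $t_0$ or $\bar s$.

If $|y|\ge R$ and $s\ge1$, Lemma 2(i) and (17) bound the left hand side by $Ce^{-\lambda R}H\eta^\alpha$. This fixes $R$, which we also take so large that $Q_11\le1/2$ outside $B(0,R)$.

Now let $|y|<R$, and choose $t=2^it_0$ such that $e^{-8\Lambda t}<\eta\le e^{-4\Lambda t}$. If $s<2t$, (17) gives the bound $Ce^{2(\varepsilon+\Lambda)t}\eta\le C\eta^\alpha$.

Suppose that $s\ge2t$. Run two backward paths $Y,Y'$ from $y,y'$ with the same random maps. Inspect them at the times $u-t_0$, for $u=t_0,2t_0,4t_0,\dots,t$. Stop with a *failure* as soon as $Y_{u-t_0}\notin\mathcal G_u$. If this never happens, stop with a *success* at time $t-t_0$. The weights are multiplicative along the backward path. So, if $\varsigma$ is this stopping time, $\varphi_s(y)$ is the weighted expectation of $\varphi_{s-\varsigma}(Y_\varsigma)$, and likewise for $y'$.

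There is no failure at level $t_0$. By (27), the failures at level $2u$ have total weight at most $Ce^{(\varepsilon-c)u}$. By (17), all the failures together contribute to (28) at most
$$CH\sum_ue^{(\varepsilon-c)u}(e^{2\Lambda u}\eta)^\alpha\le CHe^{-ct_0/2}\eta^\alpha.$$

In case of success, $|Y_\varsigma-Y'_\varsigma|\le e^{-3\Lambda t}$. Both points thus have norm at most $Dt+1$, and neither is $t$-rough. Write $\varphi_{s-\varsigma}=Q_t\phi$, with $\|\phi\|_\alpha\le H$. Let $\tilde\phi$ be the mean of $\phi$ on balls of radius $e^{-10\Lambda t}$, and decompose
$$\phi=(\phi-\tilde\phi)+(\tilde\phi-S_t\tilde\phi)+S_t\tilde\phi.$$
The first term is bounded by $He^{-ct}$. The image of the second one by $Q_t$ is $O(He^{-ct})$ at both points, since they are not rough. The third one has Lipschitz constant $O(He^{\lambda t})$. Using (17) again, we get
$$|Q_t\phi(Y_\varsigma)-Q_t\phi(Y'_\varsigma)|\le CHe^{(\varepsilon-c)t}.$$
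The successes have total weight at most $Ce^{\varepsilon t}$, and the weights of the two paths differ by a factor $1+O(e^{-3\Lambda t})$. Since $\eta^\alpha\ge e^{-4ct/5}$, the successes contribute at most
$$CHe^{-9ct/10}\le CHe^{-ct_0/10}\eta^\alpha.$$
For $t_0$ large, (28) follows.

*Step 4: conclusion.* Set $H_0:=\max_{s\le\bar s}\|\varphi_s\|_\infty$. By (28), $H\le C(1+H_0)$. Outside $B(0,R)$ we have $\varphi_s\le H_0/2$ for $s\ge1$. Inside this ball, the identity $\int e^{-|x|}\varphi_s(x)\,dx=1$ gives $\varphi_s\le Ha^\alpha+Ca^{-d}$ for all $a\in(0,1)$. Choosing $a$ small, we obtain a bound on $H$ which depends neither on $\bar s$, nor on $n_0$, nor on $\gamma$. ∎

## 6 Applications

In this section we assume (A) and (H). We take $\gamma\le\gamma_0$ as in Theorem 1 and $n\in\mathbb N\cup\{\infty\}$, and we set $\bar C:=\mathbf C(n\gamma)+\varepsilon$.

### 6.1 Poincaré And Transport Inequalities

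Linearizing (1), and applying the Otto–Villani theorem [16, 3], we get
$$\operatorname{Var}_{\mu_n}(f)\le\frac{\bar C}2\,\mu_n(|\nabla f|^2),\qquad\mathcal W_2(\nu,\mu_n)^2\le\bar C\operatorname{Ent}_{\mu_n}\Big(\frac{d\nu}{d\mu_n}\Big).$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance, and $\nu$ is any probability measure which is absolutely continuous with respect to $\mu_n$.

### 6.2 Monte Carlo Simulations

Tensorization and Herbst's argument [3] give concentration for all Lipschitz functions of independent runs. The functions need not be convex or additive.

**Theorem 3.** *Let $X^1,\dots,X^N$ be independent with law $\mu_n$. For every $1$-Lipschitz function $\Phi$ on the Euclidean space $\mathbb R^{dN}$ and all $r\ge0$,*
$$\mathbb P\big(|\Phi(X^1,\dots,X^N)-\mathbb E\,\Phi(X^1,\dots,X^N)|\ge r\big)\le2e^{-r^2/\bar C}.$$

For example, let $L_N$ be the empirical measure of the sample, and let $\mu$ be the invariant measure of (2). The distance $\mathcal W_2(L_N,\mu)$ is an $N^{-1/2}$-Lipschitz function of the sample. Therefore
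$$\mathbb P\big(|\mathcal W_2(L_N,\mu)-\mathbb E\,\mathcal W_2(L_N,\mu)|\ge r\big)\le2e^{-Nr^2/\bar C}.$$
Up to $\varepsilon$, this is the bound which (3) gives for exact samples of the diffusion.
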